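\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\CURE}{\mathrm{CURE}}

\begin{document}
\title{A Simpler CURE: Chi-Square Unbiased Risk Estimation
by Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luisier, Blu, and Wolfe that their
chi-square unbiased risk estimate (CURE) has the same expectation as the
mean-squared error. The proof rests on one observation: the differential
operator behind CURE is built from $1-2\,\mathrm{d}/\mathrm{d}y$, and this
factor is undone by adding exponential noise to the data. As a result, no
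differential equation for the likelihood, Bessel asymptotics, or moment
formulas are required. The argument covers all real degrees of freedom $K>0$
and the original class of estimators, which may couple the samples and whose
second derivatives need only exist weakly.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A magnetic resonance (MR) scanner produces a complex image in Gaussian noise,
of which usually only the magnitude is kept. Once squared and rescaled, each
pixel is a noncentral chi-square variable, and denoising amounts to estimating
its noncentrality parameter~\cite{Nowak}. Tuning a denoiser calls for an
estimate of its mean-squared error (MSE) that can be computed from the data
alone. Stein provided one for Gaussian data~\cite{Stein}. Its chi-square
counterpart, CURE, is the main result of Luisier, Blu, and
Wolfe~\cite[Theorem~1]{LBW}.

CURE depends on a second-order identity of Stein type, which has been
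approached in two ways. The first goes through a differential equation for the
likelihood. In~\cite{LBW}, this equation is obtained in the sense of
distributions from the characteristic function. It is then integrated by parts
twice, and the boundary terms are removed using asymptotic expansions of Bessel
functions. Du and Hu~\cite{DuHu} reach an equivalent differential relation, in
the form of a Tweedie formula, by differentiating the Poisson mixture that
represents the density. The second way goes through Gaussian variables.
Gaunt~\cite[Propositions~2.1 and~2.3]{Gaunt} treats one degree of freedom by
repeated use of Stein's lemma followed by an elimination, and then adds
independent variables; this argument reaches integer degrees of freedom only.

Here we work instead with an identity that contains no derivatives, and so
holds without any smoothness assumption. It expresses multiplication by the
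data through the addition of exponential noise, and is an instance of the
classical size-bias formula for infinitely divisible
laws~\cite{Steutel,AGK}, whose use in Stein's method is developed
in~\cite{ArrasHoudre}. We combine it with the familiar Stein identity for the
exponential law (see, e.g.,~\cite{PekozRollin}), which is just the fundamental
theorem of calculus. Neither ingredient is new, and both are proved below. Our
contribution is to show that CURE follows from them by a single choice of test
function.

Section~\ref{sec:cure} contains the whole proof. Section~\ref{sec:haar} obtains
the wavelet-domain estimate of~\cite{LBW} in the same way, and
Section~\ref{sec:comparison} compares steps and hypotheses with those of
earlier work.

\section{Derivation of the Chi-Square Unbiased Risk Estimate}
\label{sec:cure}
Let $K>0$ and $x\geq0$ be real. The noncentral chi-square law $\chi^2_K(x)$ is
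the mixture of the central laws $\chi^2_{K+2j}$, $j\geq0$, with Poisson weights
$\pi_j=\e^{-x/2}(x/2)^j/j!$. Hence $y\sim\chi^2_K(x)$ has the Laplace transform
\begin{equation}
\label{eq:laplace}
L(t)=\E{\e^{-ty}}=\sum_{j\geq0}\frac{\pi_j}{(1+2t)^{K/2+j}}
=(1+2t)^{-K/2}\exp\Bigl(-\frac{xt}{1+2t}\Bigr),\qquad t>-\tfrac12 .
\end{equation}

As usual, an expectation is said to \emph{exist} if the positive or the
negative part of the variable is integrable. Its value may be infinite, and
Fubini's theorem applies to it.

\begin{lemma}
\label{lem:size}
Let $y\sim\chi^2_K(x)$, $u$, and $v$ be independent, with $u$ and $v$
exponential of mean $2$. For every Borel function $h$ such that the left-hand
side exists,
\begin{equation}
\label{eq:size}
\E{y\,h(y)}=K\,\E{h(y+u)}+x\,\E{h(y+u+v)},
\end{equation}
the last term being omitted if $x=0$.
\end{lemma}
\begin{IEEEproof}
Each side integrates $h$ against a finite positive measure on $[0,\infty)$.
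Such a measure is determined by its Laplace
transform~\cite[Sec.~XIII.1]{Feller}, so it suffices to take $h(y)=\e^{-ty}$,
$t\geq0$. Since $\E{\e^{-tu}}=1/(1+2t)$, the claim becomes
\[
-L'(t)=\frac{K}{1+2t}\,L(t)+\frac{x}{(1+2t)^2}\,L(t),
\]
which follows by differentiating~\eqref{eq:laplace}.
\end{IEEEproof}

Call a function $g$ on $[0,\infty)$ \emph{regular} if it is continuously
differentiable, $g'$ is weakly differentiable (i.e., locally absolutely
continuous), and $g'(y)=O(\e^{cy})$ for some $c<1/2$. Write $Tg=g-2g'$ and
\begin{equation}
\label{eq:A}
Ag=y\,T^2g-K\,Tg-x\,g
=(y-K-x)\,g-4\Bigl(y-\frac K2\Bigr)g'+4y\,g''.
\end{equation}

\begin{lemma}
\label{lem:stein}
If $y\sim\chi^2_K(x)$ and $g$ is regular, then $\E{Ag(y)}=0$ whenever this
expectation exists.
\end{lemma}
\begin{IEEEproof}
We may take $c>0$. Then $g$ and $Tg$ are $O(\e^{cy})$, so they are integrable
by~\eqref{eq:laplace}, and therefore $\E{y\,T^2g(y)}$ exists. For $\varphi=g$
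or $\varphi=Tg$, and $z\geq0$, the fundamental theorem of calculus gives
\begin{equation}
\label{eq:undo}
\E{T\varphi(z+u)}
=\int_0^\infty\Bigl(\frac{\varphi}{2}-\varphi'\Bigr)(z+r)\,\e^{-r/2}\,\mathrm{d}r
=\Bigl[-\varphi(z+r)\,\e^{-r/2}\Bigr]_{r=0}^{\infty}
=\varphi(z)
\end{equation}
whenever the left-hand side exists. Now put $h=T^2g$ in~\eqref{eq:size}. By
Fubini's theorem and~\eqref{eq:undo}, averaging over each exponential variable
removes one factor $T$, so that
\[
\E{y\,T^2g(y)}=K\,\E{T^2g(y+u)}+x\,\E{T^2g(y+u+v)}
=K\,\E{Tg(y)}+x\,\E{g(y)},
\]
as required.
\end{IEEEproof}

Suppose now that we observe $\y=[y_n]_{1\leq n\leq N}$, with independent
entries $y_n\sim\chi^2_K(x_n)$, and estimate $\x=[x_n]_{1\leq n\leq N}$ by a
measurable function $\f(\y)=[f_n(\y)]_{1\leq n\leq N}$. The error is
$\MSE=\frac1N\|\f(\y)-\x\|^2$, and the estimate of it proposed in~\cite{LBW} is
$\CURE=\frac1N\sum_{n=1}^N C_n$, where
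\begin{equation}
\label{eq:cure}
C_n=\bigl(f_n(\y)-(y_n-K)\bigr)^2-4\Bigl(y_n-\frac K2\Bigr)
+8\Bigl(y_n-\frac K2\Bigr)\frac{\partial f_n(\y)}{\partial y_n}
-8y_n\frac{\partial^2f_n(\y)}{\partial y_n^2}.
\end{equation}
A function of $\y$ is \emph{regular in $y_n$} if it is a regular function of
that coordinate for almost every value of the others.

\begin{theorem}[Luisier, Blu, and Wolfe]
\label{th:cure}
Let each $f_n$ be regular in $y_n$. Then, whenever the expectations $\E{C_n}$
exist,
\[
\E{\CURE}=\E{\MSE}.
\]
\end{theorem}
\begin{IEEEproof}
It suffices to show that $\E{C_n}=\E{(f_n(\y)-x_n)^2}$ for each $n$. By
independence and Fubini's theorem, we may hold the other coordinates fixed, and
we drop the index $n$. Consider the regular function
\[
g(y)=2f(y)-(y-K)-x,\qquad g'=2f'-1,\qquad g''=2f''.
\]
The difference of squares $(f-x)^2-(f-(y-K))^2$ equals $(y-K-x)\,g$. Therefore
\begin{equation}
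\label{eq:pointwise}
(f-x)^2-C=(y-K-x)\,g-4\Bigl(y-\frac K2\Bigr)(2f'-1)+8yf''=Ag .
\end{equation}
Either $\E{(f-x)^2}$ and $\E{C}$ are both $+\infty$, or $\E{Ag}$ exists and is
their difference, which is then zero by Lemma~\ref{lem:stein}.
\end{IEEEproof}

If $\x$ is random, the same proof applies after conditioning on $\x$.

\section{CURE in the Unnormalized Haar Wavelet Domain}
\label{sec:haar}
The same kind of test function yields the subband estimate
of~\cite[Theorem~2]{LBW}. For $N$ even, one stage of the unnormalized Haar
transform computes $s_n=y_{2n}+y_{2n-1}$ and $w_n=y_{2n}-y_{2n-1}$, and the
coefficient $\omega_n=x_{2n}-x_{2n-1}$ is estimated by a function
$\theta_n(\mathbf w,\mathbf s)$. Let $\partial_1$ and $\partial_2$ denote
differentiation in $w_n$ and $s_n$, and let $A_k$ be the
operator~\eqref{eq:A} acting on $y_k$, with parameter $x_k$.

\begin{corollary}
Let $\theta_n$ be twice weakly differentiable in $(w_n,s_n)$. For $k=2n-1$ and
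$k=2n$, let it be regular in $y_k$, with $A_k\theta_n$ integrable. Then
\begin{align*}
H_n={}&(\theta_n-w_n)^2-4(s_n-K)
+8\bigl((s_n-K)\partial_1+w_n\partial_2\bigr)\theta_n\\
&-8\bigl(w_n(\partial_1^2+\partial_2^2)+2s_n\partial_1\partial_2\bigr)\theta_n
\end{align*}
has the same expectation as $(\theta_n-\omega_n)^2$.
\end{corollary}
\begin{IEEEproof}
Since $\partial/\partial y_{2n}=\partial_2+\partial_1$ and
$\partial/\partial y_{2n-1}=\partial_2-\partial_1$, we have
\[
A_{2n}-A_{2n-1}=(w_n-\omega_n)-4\bigl((s_n-K)\partial_1+w_n\partial_2\bigr)
+4\bigl(w_n(\partial_1^2+\partial_2^2)+2s_n\partial_1\partial_2\bigr).
\]
For $g=2\theta_n-w_n-\omega_n$, this gives
$(\theta_n-\omega_n)^2-H_n=A_{2n}g-A_{2n-1}g$. Each $A_kg$ differs from
$2A_k\theta_n$ by a polynomial, so it is integrable. Its mean is zero by
Lemma~\ref{lem:stein}, applied to $y_k$ with the other coordinates fixed.
\end{IEEEproof}

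Averaging over $n$ gives the risk estimate for the first subband.
By~\eqref{eq:laplace}, the $s_n$ are independent
$\chi^2_{2K}(x_{2n}+x_{2n-1})$ variables, so the result applies at scale $j$
with $2^{j-1}K$ in place of $K$.

\section{Comparisons with Earlier Derivations}
\label{sec:comparison}
\subsection{Steps of the proof}
The derivative of the transform used in Lemma~\ref{lem:size} is also the
starting point of~\cite{LBW}, in Fourier form. There the denominators are
cleared, which puts derivatives on the density. One must then move these
derivatives onto the estimator, and control the density and its derivative at
the ends of the half-line. We keep the denominators and read each of them as an
exponential variable. The only boundary term left is the elementary one
in~\eqref{eq:undo}. In particular, neither the tail of the density nor its
singularity at the origin for $K<2$ needs attention. Moreover,
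\eqref{eq:pointwise} replaces the separate estimation of $\|\x\|^2$ from the
first two moments.

In terms of the density $p_K$ of $\chi^2_K(x)$, Lemma~\ref{lem:size} is the
classical recurrence $yp_K=Kp_{K+2}+xp_{K+4}$. Du and Hu~\cite{DuHu} use an
equivalent relation together with $p_{K-2}=p_K+2p_K'$. Their aim is a posterior
mean, and a proof of CURE from their formula would still need the integrations
by parts and boundary estimates just described. Compared with the Gaussian
route of~\cite{Gaunt}, we need no elimination of auxiliary expectations and no
passage to sums, and $K$ need not be an integer.

\subsection{Hypotheses}
The assumptions in~\cite{LBW} are that $f_n$ is continuously differentiable in
$y_n$, and that $\partial f_n/\partial y_n$ is weakly differentiable and
$o(\e^{cy_n})$ for some $c<1/2$. These make $f_n$ regular in $y_n$.

The existence of the expectations is tacit in~\cite{LBW}, whose proof also
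takes them one coordinate at a time. We have stated it because it does not
follow from regularity. For example, let $N=1$ and $f'(y)=\sin(\e^y)$. Every
term of~\eqref{eq:cure} is then integrable except $-8y\e^y\cos(\e^y)$, whose
positive and negative parts both have infinite mean, so that $\E{\CURE}$ is
undefined. Theorem~\ref{th:cure} requires neither a finite risk nor
integrability of the separate terms of~\eqref{eq:cure}.

\section{Conclusion}
We have proved the unbiasedness of CURE, for every $K>0$, from one derivative
of a Laplace transform, the fundamental theorem of calculus, and a difference
of squares. The proof also explains why CURE involves second derivatives:
in~\eqref{eq:size}, the unknown parameter $x$ comes with two exponential
variables, and one factor $1-2\,\mathrm{d}/\mathrm{d}y$ is needed to cancel
each.

\begin{thebibliography}{10}
\bibitem{Nowak}
R.~D. Nowak, ``Wavelet-based Rician noise removal for magnetic resonance
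imaging,'' \emph{IEEE Trans. Image Process.}, vol.~8, no.~10, pp.~1408--1419,
1999.

\bibitem{Stein}
C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,''
\emph{Ann. Statist.}, vol.~9, no.~6, pp.~1135--1151, 1981.

\bibitem{LBW}
F.~Luisier, T.~Blu, and P.~J. Wolfe, ``A CURE for noisy magnetic resonance
images: Chi-square unbiased risk estimation,'' \emph{IEEE Trans. Image
Process.}, vol.~21, no.~8, pp.~3454--3466, 2012. Statements are numbered as in
arXiv:1106.2848.

\bibitem{DuHu}
L.~Du and I.~Hu, ``An empirical Bayes method for chi-squared data,''
\emph{J. Amer. Statist. Assoc.}, vol.~117, 2022; arXiv:1903.00776.

\bibitem{Gaunt}
R.~E. Gaunt, ``Stein operators for variables form the third and fourth Wiener
chaoses,'' \emph{Statist. Probab. Lett.}, vol.~145, 2019; arXiv:1805.08830.

\bibitem{Steutel}
F.~W. Steutel, ``Some recent results in infinite divisibility,''
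\emph{Stochastic Process. Appl.}, vol.~1, pp.~125--143, 1973.

\bibitem{AGK}
R.~Arratia, L.~Goldstein, and F.~Kochman, ``Size bias for one and all,''
\emph{Probab. Surv.}, vol.~16, pp.~1--61, 2019.

\bibitem{ArrasHoudre}
B.~Arras and C.~Houdr\'e, \emph{On Stein's Method for Infinitely Divisible Laws
with Finite First Moment}. Springer, 2019; arXiv:1712.10051.

\bibitem{PekozRollin}
E.~A. Pek\"oz and A.~R\"ollin, ``New rates for exponential approximation and
the theorems of R\'enyi and Yaglom,'' \emph{Ann. Probab.}, vol.~39,
pp.~587--608, 2011.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd~ed. Wiley, 1971.
\end{thebibliography}
\end{document}
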